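# Learning VC Classes from Evolutionary-Related Data on Arbitrary Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the label of one leaf of a phylogenetic tree can be predicted from other leaves when the tree is arbitrary and the mutation process is unknown. Let $k$ be the number of clades that branch off the lineage of the test leaf and contain training data. We prove that every class of VC dimension $d$ can be learned with error $\tilde O(d^2/k)$ in the realizable case and with excess error $\tilde O(\sqrt{d/k}+d^2/k)$ in the agnostic case. For every tree topology, the dependence on $k$ is optimal up to logarithmic factors. In the same model, consistent hypotheses can fail completely, and partial concept classes of VC dimension two can be unlearnable.

## 1 Introduction

Classifiers that predict a phenotype from a genome are trained and tested on relatives. Shared ancestry makes such examples dependent, and a large training set may carry little information about a given individual. Kuželka *et al.* [2016] asked for generalization bounds that take into account how training and testing examples are related in the phylogenetic tree. They obtained such bounds for complete binary trees in the realizable case and left the agnostic case open. Their bound on expected error is useful when the test leaf lies in a large, perfectly symmetric subtree of training leaves. A phylogeny need not contain any such subtree.

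**Example 1.** *A lab propagates a bacterial line and sends a sample to a new partner every week. All cultures keep evolving. After $k$ weeks, each partner sequences one bacterium and tests it for resistance. Can the first lab now predict resistance in its own culture? No two partners are related to that culture in the same way, and the distribution of descendants may have changed almost entirely from each week to the next. The largest complete binary tree embedded in this phylogeny has two leaves, however large $k$ is.*

We determine exactly when distribution-free learning on phylogenies is possible. Follow the lineage of the test leaf back to the root, and let $k$ count the side clades that contain training data. For classes of VC dimension at least two, the error can be driven to zero if and only if the dimension is finite and $k\to\infty$. If the branch lengths may be arbitrary, a training set is worth about $k$ iid examples, whatever its size. In the agnostic case the two minimax errors agree up to a factor $O(\sqrt{\log k})$ once $k$ exceeds a polynomial in $d$. In the realizable case our bounds leave a gap of $d$ times logarithmic factors.

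The usual explanations of VC learnability do not account for this result. We show that in Example 1 a consistent hypothesis from a class of VC dimension one can be wrong about half of the time. We also show that the result is false for partial concept classes, to which the standard leave-one-out and compression bounds for iid data apply equally well. Our learner relies instead on an arbitrary ordering of the class that is fixed before any data are seen.

## 2 Preliminaries

Trees are finite and rooted, and a vertex may have any number of children. The *generation* of a vertex is its distance from the root. All leaves belong to the same positive generation, since they represent contemporary individuals. Vertices with one child encode branch lengths, and suppressing them gives the *topology* of the tree. The *lineage* of a leaf $t$ is the path from the root to $t$. Deleting it leaves a collection of subtrees, the *side clades* of $t$.

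The instance space $\mathcal X$ is countable, and $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ has VC dimension $d\ge1$. Logarithms are binary. Instances $x_1,\dots,x_n$ partition $\mathcal H$ into *cells*, where two hypotheses share a cell if they agree on all these instances. There are at most $(n+1)^d$ cells [Sauer, 1972].

We may assume that $\mathcal H$ is countable. Indeed, keep one hypothesis for each realizable labeling of each finite set. Every original hypothesis is a pointwise limit of those kept, so the infimum of the error under any distribution is unchanged. We fix an arbitrary enumeration of $\mathcal H$, and the word *first* applied to hypotheses refers to it.

The *pool* $\mathrm{Pool}(x_1,\dots,x_n)$ consists of the first hypothesis of every cell. Adding instances can only enlarge the pool, because the first member of a cell is also first in the smaller cell that contains it.

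## 3 Evolutionary Tree Model

A *model* on a tree assigns to each vertex a random state from a countable set. The state of the root has an arbitrary distribution. Given all earlier generations, the vertices of generation $i$ draw their states independently from $p_i(\cdot\mid\text{state of the parent})$. The kernels $p_i$ are arbitrary. A fixed function maps the state of a leaf to its *example* $(X,Y)\in\mathcal X\times\{0,1\}$.

The model of Kuželka *et al.* [2016] is the special case with a complete binary tree, a single kernel and states in $\mathcal X$.

All leaves have the same marginal distribution. We write $err(h)=P[h(X)\ne Y]$ and $opt=\inf_{h\in\mathcal H}err(h)$. A model is *realizable* if $err(c)=0$ for some $c\in\mathcal H$. In the *agnostic* case nothing is assumed about the labels.

**Learning in the evolutionary tree model.** A *configuration* specifies a set of training leaves and a test leaf $t$ outside this set. A learner receives the topology, the configuration and the training examples, and returns a possibly random classifier $\hat h$. Its *risk* is the probability that $\hat h$ misclassifies the example at $t$. This probability is taken over the whole evolution and the randomness of the learner.

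We denote by $k=k(t)$ the number of side clades of $t$ that contain a training leaf.

**Example 2.** *In a star with $m$ training leaves, $k=m$. This includes iid learning. The tree of Example 1 is the $k$-caterpillar: the lineage is $v_0,\dots,v_{k-1},t$, and from each $v_{j-1}$ a separate path leads to the $j$-th training leaf.*

Order the $k$ side clades from the root towards $t$, breaking ties arbitrarily, and pick one training leaf in each. Let $Z_j=(X_j,Y_j)$ be the example at the $j$-th of these leaves, and let $Z_{k+1}$ be the test example. Let $V_{j-1}$ be the state of the vertex from which the $j$-th clade hangs, and put $V_k=V_{k-1}$. Finally, let $\mu_j$ be the conditional distribution of $Z_{k+1}$ given $V_j$. All leaves below a vertex have the same conditional distribution given its state. Together with the Markov property, this gives:

- **(L1)** Each $\mu_j$ is a function of $V_0,\dots,V_j$, and $\mathbf E[\mu_{j+1}\mid V_0,\dots,V_j]=\mu_j$.
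- **(L2)** Given $V_0,\dots,V_k$, the examples $Z_1,\dots,Z_{k+1}$ are independent, and $Z_{j+1}$ has distribution $\mu_j$.

Our upper bounds use only these two properties. We write
$$\rho_j(h,g)=\mu_j\{(x,y):h(x)\neq g(x)\}.$$

**Example 3.** *In the string model on the $k$-caterpillar, the root carries the empty string, and every child appends a uniform symbol from $\{1,\dots,K\}$ to the string of its parent. Leaves show their strings as instances. For $j<k-1$, the total variation distance between $\mu_j$ and $\mu_{j+1}$ is $1-1/K$. Thus the distribution is replaced almost entirely after each observation.*

## 4 Upper Bounds

Our learner has a parameter $\eta\in(0,1]$. With $n=\lfloor k/2\rfloor$, it works as follows.

1. Form $\mathcal P=\mathrm{Pool}(X_1,\dots,X_n)$ from the distant relatives, ignoring their labels.
2. Draw $i$ uniformly from $\{1,\dots,n\}$.
3. Return $h\in\mathcal P$ with probability proportional to $e^{-\eta M(h)}$, where $M(h)$ counts the mistakes of $h$ on $Z_{n+1},\dots,Z_{n+i-1}$.

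**Theorem 1.** *There is an absolute constant $\kappa$ such that, for every class of VC dimension $d$, every tree, every configuration with $k\ge2$ and every model, the risk of this learner is at most*
$$(1+\eta)\,opt+\kappa\left(\frac{d\log k}{\eta k}+\frac{d^2\log^4k}{k}\right).$$
*In the realizable case, $\eta=1$ gives risk $O(d^2\log^4k/k)$. In the agnostic case, $\eta=\min\{1,\sqrt{d\log k/k}\}$ gives risk at most*
$$opt+O\left(\sqrt{\frac{d\log k}{k}}+\frac{d^2\log^4k}{k}\right).$$

**Example 4.** *For linear classifiers on $p$ rational features, the lab in Example 1 can reach error $\varepsilon$ in the realizable case with $\tilde O(p^2/\varepsilon)$ partners. It needs no margin condition and no knowledge of the mutation process.*

Steps 2 and 3 are a standard use of exponential weights. The difficulty is to show that the pool contains a hypothesis that is accurate on a subpopulation from which none of its instances need come.

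**Theorem 2.** *Assume (L1) and (L2). For every fixed $c\in\mathcal H$ and $1\le n\le k$,*
$$\mathbf E\Big[\min_{h\in \mathrm{Pool}(X_1,\dots,X_n)}\rho_n(h,c)\Big]\le \frac{2^{15}\,d^2\,\lceil\log(n+1)\rceil^4}{n}.$$

For iid data, the representative of the cell of $c$ would do. Here the sample reveals where the lineage has gone, and a hypothesis selected with its help may err precisely there. A hypothesis that is already determined at time $s$ cannot do this: its distance from $c$ is a martingale from time $s$ on.

The proof therefore looks for a pool member that is determined before the learner can identify it. We count the cells with weights that decay with their distance from $c$. The logarithm of this count is a submartingale bounded by $d\log(n+1)$, so it hardly grows on some block of the sample. On that block we replace $c$ by a nearby hypothesis $g$ whose cell hardly splits near $g$. We then show that, with constant probability, the first hypothesis consistent with $g$ at the end of the block equals an accurate hypothesis that was determined earlier.

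## 5 Lower Bounds

We first show that $k$ is the right parameter. Both parts of the next theorem hold even if the learner is told the branch lengths.

**Theorem 3.** *Let $d\ge2$, and let a learner be given.*

*(i) For every topology and every configuration with $k\ge1$, there is a tree with this topology on which some realizable model forces risk $\Omega(\min\{1,d/k\})$, and some model forces risk $opt+\Omega(\min\{1,\sqrt{d/k}\})$. The implied constants are absolute.*

*(ii) For every tree and every configuration, some realizable model forces risk at least $4^{-k}/2$.*

The bounds of Kuželka *et al.* [2016] hold for every learner that returns a consistent hypothesis. Theorem 1 has no counterpart of that kind.

**Theorem 4.** *There are a class of VC dimension 1 and a consistent learner for it with the following property. For all $k\geq1$ and $\delta>0$, some realizable model on the $k$-caterpillar gives the learner risk at least $1/2-\delta$.*

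A *partial* concept is a $\{0,1\}$-valued function defined on a subset of $\mathcal X$. A set is shattered if each of its labelings is realized by a concept defined on the whole set. A model is realizable if some concept is almost surely defined and correct at the leaves. From iid data, partial classes can be learned with expected error $O(d/k)$, just as total classes can [Alon *et al.*, 2021]. On phylogenies the two notions separate.

**Theorem 5.** *There is a partial concept class of VC dimension at most 2 with the following property. For every learner and all $k\ge1$ and $\delta>0$, some realizable model on the $k$-caterpillar forces risk at least $1/2-\delta$.*

## 6 Bounds on Expected Error

The upper and lower bounds combine into a characterization of learnability.

**Corollary 6.** *Let $\mathcal H$ have VC dimension $2\le d\le\infty$, and consider any sequence of trees with configurations. The following are equivalent:*

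*(a) There are learners whose worst-case risk over realizable models tends to zero.*

*(b) There are learners whose worst-case excess risk over all models tends to zero.*

*(c) $d<\infty$ and $k\to\infty$.*

For a set of test leaves, we run the learner once for each leaf. By linearity of expectation, the expected number of errors in the realizable case is at most
$$\sum_t\min\left\{1,\;O\!\left(\frac{d^2\log^4(k(t)+2)}{k(t)+1}\right)\right\},$$
and the agnostic bounds add up in the same way.

**Example 5.** *Let the topology be a complete binary tree with $m$ leaves, all but one used for training, so that $k=\log m$. If all branches have equal length, Theorem 4 of Kuželka et al. [2016] gives error $O(d\log m/m)$. If the branch lengths are arbitrary, Theorems 1 and 3 show that for fixed $d\ge2$ the minimax error is $1/\log m$, up to powers of $\log\log m$. Known branch lengths can therefore improve the rate greatly. By Corollary 6, they never affect whether learning is possible.*

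## 7 Related Work

The closest work is that of Kuželka *et al.* [2016], from which we take the problem and the basic model. Their arguments use automorphisms of the tree, much as the leave-one-out bound of Haussler *et al.* [1994] uses permutations of the sample. A caterpillar has only one nontrivial automorphism. To our knowledge, no earlier bound in terms of VC dimension alone tends to zero on caterpillars.

The sequence $Z_1,Z_2,\dots$ is conditionally identically distributed in the sense of Berti *et al.* [2004], who prove limit theorems for such sequences. This property is enough to turn online mistake bounds [Littlestone, 1988] into risk bounds. Those mistake bounds are infinite already for thresholds. Our proof also uses the conditional independence in (L2).

Other guarantees for VC classes under changing distributions need an additional assumption. Examples are small drift per step [Barve and Long, 1997], few distinct conditional distributions [Wu *et al.*, 2023], bounded densities with respect to a common measure [Blanchard, 2025], and a simulator or a bound on the sampling complexity of the process [Voitovych *et al.*, 2026]. Example 3 with large $K$ makes the first three kinds of bounds vacuous, and our learner knows nothing about the process.

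Several of our tools come from earlier work. Building a cover from part of the data and selecting from it with the rest appears in [Buescher and Kumar, 1996], and with exponential weights in [Lazaric and Munos, 2009]. The nearest proof technique is that of Cai *et al.* [2026], who use the same pool to obtain sample compression schemes of size $\tilde O(d^2)$. They also move away from the target and bound the number of rounds by comparing an entropy of cells with Sauer's lemma. Their compressor knows the whole sample and chooses instances by linear programming duality. Our instances come from an unknown process, and the pool must work for a distribution that is never observed.

Lemma 8 below is a weighted form of the double-sample argument of Vapnik and Chervonenkis [1971], related to the localized bounds of Zhivotovskiy and Hanneke [2018]. Theorem 5 uses secret sharing in the style of Ito *et al.* [1989].

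## 8 Conclusions

We showed that finite VC dimension suffices for learning on arbitrary phylogenies, in both the realizable and the agnostic case, exactly when the number of side clades with training data grows. For each topology, this number determines the minimax rate up to logarithmic factors when $d$ is fixed.

We do not know whether $d^2$ can be replaced by $d$ in Theorem 1. We have not optimized constants or logarithms. The pool may have about $k^d$ members, so efficient learners for specific classes are another open problem.

## A Proofs of Theorems

Let $\mathcal F_s$ be generated by $V_0,\dots,V_s$ and $Z_1,\dots,Z_s$. By (L1) and (L2), the examples $Z_1,\dots,Z_s$ are independent of all later states and examples given $V_0,\dots,V_s$. This has two consequences. First, conditionally on $\mathcal F_s$, the sequence shifted by $s$ again satisfies (L1) and (L2). Second, for every $\mathcal F_s$-measurable set $B$ of examples and all $s\le j\le k$,
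$$P[Z_{j+1}\in B\mid\mathcal F_s]=\mathbf E[\mu_j(B)\mid\mathcal F_s]=\mu_s(B).\tag{1}$$

In the next three lemmas, $\mathcal G\subseteq\mathcal H$ is a fixed finite class, $g\in\mathcal G$, and all times are at most $k$. The *cells at time $s$* are the cells of $\mathcal G$ determined by $X_1,\dots,X_s$, and $\mathcal G_s$ is the one containing $g$. For a parameter $\beta>0$, define
$$\Phi_s(\mathcal G,g)=\log\sum_{C}\ \max_{h\in C}2^{-\beta\rho_s(h,g)},$$
where $C$ ranges over the cells at time $s$. Every term is at most 1, and the term of $\mathcal G_s$ equals 1. Hence $\Phi_0=0$ and $0\le\Phi_s\le d\log(s+1)$.

**Lemma 7.** *Let $a\le b$. For each cell $C$ at time $a$, let $g_C$ be the first minimizer of $\rho_a(\cdot,g)$ in $C$, and let $q_C=2^{-\beta\rho_a(g_C,g)-\Phi_a(\mathcal G,g)}$. Then $\sum_Cq_C=1$, and*
$$\sum_Cq_C\,\mathbf E[\Phi_b(C,g_C)\mid\mathcal F_a]\le\mathbf E[\Phi_b(\mathcal G,g)-\Phi_a(\mathcal G,g)\mid\mathcal F_a],\tag{2}$$
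$$\beta\sum_Cq_C\,\rho_a(g_C,g)\le d\log(a+1).\tag{3}$$
*In particular, $\mathbf E\,\Phi_s(\mathcal G,g)$ is nondecreasing in $s$.*

*Proof.* Write $\Phi_s=\Phi_s(\mathcal G,g)$. The $q_C$ sum to 1 by the definition of $\Phi_a$. Put $\Delta_C=\rho_b(g_C,g)-\rho_a(g_C,g)$. Group the cells at time $b$ by the cell $C$ that contains them, and use $\rho_b(h,g)\le\rho_b(h,g_C)+\rho_b(g_C,g)$. This gives
$$2^{\Phi_b}\ge\sum_C2^{\Phi_b(C,g_C)-\beta\rho_b(g_C,g)}=2^{\Phi_a}\sum_Cq_C\,2^{\Phi_b(C,g_C)-\beta\Delta_C}.$$
By concavity of the logarithm,
$$\Phi_b-\Phi_a\ge\sum_Cq_C\big(\Phi_b(C,g_C)-\beta\Delta_C\big).$$
The cells $C$, the hypotheses $g_C$ and the weights $q_C$ are $\mathcal F_a$-measurable. Thus $\mathbf E[\Delta_C\mid\mathcal F_a]=0$ by (1), and (2) follows. Its left side is nonnegative, which proves the last claim.

Since $\Phi_a\ge0$, we have $\beta\rho_a(g_C,g)\le\log(1/q_C)$. The left side of (3) is therefore at most the entropy of $q$, which is at most the logarithm of the number of cells. □

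**Lemma 8.** *For every $s$,*
$$\mathbf E\max_{h\in\mathcal G_s}\Big[\sum_{j<s}\rho_j(h,g)-2\beta\rho_s(h,g)\Big]\le2\,\mathbf E\,\Phi_s(\mathcal G,g).$$

*Proof.* We condition on $V_0,\dots,V_k$ throughout. All $\rho_j$ are then fixed, and $X_1,\dots,X_s$ are independent by (L2). Let $X_1',\dots,X_s'$ be an independent copy of this sequence, and let $\mathcal B$ be the set of cells of $\mathcal G$ determined by all $2s$ instances. For $B\in\mathcal B$, let $e_i(B)$ and $e_i'(B)$ indicate that its members disagree with $g$ at $X_i$ and at $X_i'$, respectively. Define
$$U(B)=\prod_{i=1}^s(1-e_i(B))(1+e'_i(B)).$$
Thus $U(B)=2^{\sum_ie_i'(B)}$ if $B\subseteq\mathcal G_s$, and $U(B)=0$ otherwise. For any nonempty $B\subseteq\mathcal G$, put $w(B)=\max_{h\in B}2^{-\beta\rho_s(h,g)}$.

The sum $\sum_{j<s}\rho_j(h,g)$ is the expected number of disagreements between $h$ and $g$ on the copy. Moving this expectation outside the maximum bounds the left side of the lemma by
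$$\mathbf E\log\sum_{B\in\mathcal B}U(B)\,w(B)^2.$$
The sum is at least 1, because of the cell containing $g$.

Now swap $X_i$ and $X_i'$ with probability $1/2$, independently for each $i$. This preserves the joint distribution of the instances and changes neither $\mathcal B$ nor $w$. Averaged over the swap, the $i$-th factor of $U(B)$ equals $1-e_i(B)e_i'(B)\le1$. By Jensen's inequality, the last display is at most $\mathbf E\log\sum_Bw(B)^2$.

Every $B$ is the intersection of a cell $C$ of the original sequence and a cell $C'$ of the copy, and $w(B)^2\le w(C)w(C')$. Hence
$$\log\sum_Bw(B)^2\le\log\sum_Cw(C)+\log\sum_{C'}w(C').$$
Each term on the right has the distribution of $\Phi_s(\mathcal G,g)$. □

**Lemma 9.** *Let $m\ge13$ be an integer and $\beta=m/(2\log(512m))$. Let $f$ be the first member of $\mathcal G_{2m}$. Then*
$$P[\rho_{2m}(f,g)>1/m]\le\tfrac14+32\,\mathbf E\,\Phi_{2m}(\mathcal G,g).$$

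*Proof.* Put $\varphi=\mathbf E\,\Phi_{2m}(\mathcal G,g)$, $r_s=\mathbf E\,\rho_s(f,g)$ and $A_s=\sum_{j<s}r_j$. For $s\le2m$ we have $f\in\mathcal G_s$, so Lemmas 7 and 8 give $A_s-2\beta r_s\le2\varphi$. Since $A_{s+1}=A_s+r_s$, this means that
$$A_{s+1}-2\varphi\ge\Big(1+\frac1{2\beta}\Big)(A_s-2\varphi).$$
As $m\ge13$, we have $2\beta\ge1$, and so
$$\Big(1+\frac1{2\beta}\Big)^m\ge2^{m/(2\beta)}=512m.$$
Iterating from $s=m$ to $2m-1$ and using $A_{2m}\le2m$, we obtain $A_m\le2\varphi+1/256$. Consequently there is a deterministic $s<m$ with
$$r_s\le\frac{2\varphi+1/256}{m}.$$

Let $\theta$ be the first $h\in\mathcal G_s$ with $\rho_s(h,g)\le1/(16m)$. It exists because $g$ qualifies, and it is $\mathcal F_s$-measurable. Consider three events.

1. $\rho_s(f,g)>1/(16m)$. By Markov's inequality, this has probability at most $32\varphi+1/16$.
2. $\theta$ disagrees with $g$ on one of $X_{s+1},\dots,X_{2m}$. By (1) and the union bound, this has probability at most $1/8$.
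3. $\rho_{2m}(\theta,g)>1/m$. By (1) and Markov's inequality, this has probability at most $1/16$.

If the first event fails, $f$ is one of the candidates in the definition of $\theta$, so $\theta$ comes no later than $f$. If the second fails, $\theta\in\mathcal G_{2m}$, so $f$ comes no later than $\theta$. If all three fail, then $f=\theta$ and $\rho_{2m}(f,g)\le1/m$. □

*Proof of Theorem 2.* Replace $\mathcal H$ by a finite initial segment that contains $c$. The pool of this segment is contained in the original pool, so it suffices to treat finite $\mathcal H$. Write $\mathcal P_s=\mathrm{Pool}(X_1,\dots,X_s)$, and set
$$\lambda=\lceil\log(n+1)\rceil,\qquad D=d\lambda,\qquad m=\Big\lfloor\frac n{512D\lambda}\Big\rfloor,\qquad N=512Dm.$$
Then $\lambda N\le n$. If $m<13$, the claimed bound exceeds 1. Assume $m\ge13$, take $\beta$ as in Lemma 9, and put $\varepsilon=1/m+8D/\beta$. Let $\sigma$ be the earliest time $s\le n$ at which some $h\in\mathcal P_s$ has $\rho_s(h,c)\le\varepsilon$, and let $\sigma=\infty$ if there is none.

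We first show that $P[\sigma\le N]\ge1/2$. Divide $[0,N]$ into $256D$ blocks of length $2m$. Since $\Phi_0(\mathcal H,c)=0$ and $\Phi_N(\mathcal H,c)\le D$, some deterministic block $[a,b]$ satisfies
$$\mathbf E[\Phi_b(\mathcal H,c)-\Phi_a(\mathcal H,c)]\le1/256.$$
Apply Lemma 7 to $(\mathcal H,c)$, and use independent randomness to draw a cell $C$ at time $a$ with probability $q_C$. By (2), (1) and (3),
$$\mathbf E\,\Phi_b(C,g_C)\le1/256,\qquad\mathbf E\,\rho_b(g_C,c)=\mathbf E\,\rho_a(g_C,c)\le D/\beta.$$

Let $f\in\mathcal P_b$ be the first member of the cell of $g_C$ at time $b$. Conditionally on $\mathcal F_a$ and $C$, apply Lemma 9 to $(C,g_C)$ and the sequence shifted by $a$. The members of $C$ agree on $X_1,\dots,X_a$, so the potential in that lemma is $\Phi_b(C,g_C)$ and its hypothesis is our $f$. Averaging gives
$$P[\rho_b(f,g_C)>1/m]\le\tfrac14+\tfrac{32}{256}=\tfrac38.$$
Markov's inequality gives $P[\rho_b(g_C,c)>8D/\beta]\le1/8$. Hence $\rho_b(f,c)\le\varepsilon$ with probability at least $1/2$, and on this event $\sigma\le N$.

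For $r=0,\dots,\lambda-1$, apply this conclusion conditionally on $\mathcal F_{rN}$ to the sequence shifted by $rN$. The pools of the shifted sequence are contained in the corresponding pools of the whole sequence. Therefore
$$P[\sigma>(r+1)N]\le\tfrac12P[\sigma>rN],$$
and $P[\sigma>n]\le2^{-\lambda}\le1/n$.

On the event $\sigma=s$, take the first $h\in\mathcal P_s$ with $\rho_s(h,c)\le\varepsilon$. It belongs to $\mathcal P_n$, and $\mathbf E[\rho_n(h,c)\mid\mathcal F_s]\le\varepsilon$ by (1). Summing over $s$ gives
$$\mathbf E\min_{h\in\mathcal P_n}\rho_n(h,c)\le\varepsilon+1/n.$$
Finally, $\log(512m)\le\lambda$ and $m\ge n/(1024D\lambda)$. Thus $\varepsilon\le17D\lambda/m\le17408\,d^2\lambda^4/n$, which proves the theorem. □

*Proof of Theorem 1.* Let $\pi_i$ be the distribution used in step 3 for the index $i$. Let $\ell(\pi_i,z)$ be the probability that a hypothesis drawn from $\pi_i$ misclassifies $z$. Since $\pi_i$ is $\mathcal F_{n+i-1}$-measurable, (1) gives
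$$\mathbf E\,\ell(\pi_i,Z_{k+1})=\mathbf E\,\ell(\pi_i,Z_{n+i}).$$
The risk therefore equals $\frac1n\mathbf E\sum_{i=1}^n\ell(\pi_i,Z_{n+i})$.

Let $L(h)$ count the mistakes of $h$ on $Z_{n+1},\dots,Z_{2n}$. The exponential weights bound [Freund and Schapire, 1997, Theorem 2] states that, for every sequence of examples and every $h\in\mathcal P$,
$$\sum_{i=1}^n\ell(\pi_i,Z_{n+i})\le\frac{\eta L(h)+\ln|\mathcal P|}{1-e^{-\eta}}.$$
As $e^\eta\ge1+\eta$, the right side is at most $(1+\eta)(L(h)+\eta^{-1}\ln|\mathcal P|)$.

Fix $c\in\mathcal H$, and let $h$ be the first minimizer of $\rho_n(\cdot,c)$ in $\mathcal P$. It is $\mathcal F_n$-measurable, so (1) gives $\mathbf E\,L(h)/n\le err(c)+\mathbf E\,\rho_n(h,c)$. By Theorem 2 and $|\mathcal P|\le(n+1)^d$, the risk is at most
$$(1+\eta)\left(err(c)+\frac{2^{15}d^2\lceil\log(n+1)\rceil^4}{n}+\frac{d\ln(n+1)}{\eta n}\right).$$
Take the infimum over $c$, and use $\eta\le1$ and $k/3\le n\le k-1$. □

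*Proof of Theorem 3.* (i) We use the classical bounds for $k$ iid examples [Devroye *et al.*, 1996, Chapter 14]. For $d\ge2$ and any learner, some realizable distribution forces expected error $\Omega(\min\{1,d/k\})$, and some distribution forces expected excess error $\Omega(\min\{1,\sqrt{d/k}\})$.

Subdivide the edges of the topology so that, for some $i$, its proper ancestors of $t$ lie before generation $i$ and all its other vertices lie after generation $i$. Extend the terminal branches so that the leaves are in one generation. Every side clade now has exactly one vertex in generation $i$.

Given a distribution $Q$ on examples, let all vertices of generation $i$ draw their states independently from $Q$, and let later vertices copy their parents. The training set then consists of copies of $k$ iid examples in known positions, and the test example is a further independent draw. The iid bounds apply.

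(ii) Choose $c_0,c_1\in\mathcal H$ that agree at a point $x$ and disagree at a point $x'$. The states are $x$ and $x'$, and the root has state $x'$. Call a generation *active* if it contains the root of a side clade with a training leaf. In active generations, a child of a parent in state $x'$ changes to $x$ with probability $1/2$. In all other cases children copy their parents.

There are at most $k$ active generations. Hence, with probability at least $2^{-k}\cdot2^{-k}$, the lineage of $t$ stays in state $x'$ while the roots of all $k$ clades change to $x$. On this event the targets $c_0$ and $c_1$ produce the same training data and opposite test labels. The two risks therefore sum to at least $4^{-k}$. □

*Proof of Theorem 4.* Let $\mathcal X$ be the set of finite strings of positive integers. Let $\mathcal H$ consist of the zero function and the indicators of single strings, so that $d=1$. Use the string model of Example 3, except that the last symbol is uniform on $\{1,2\}$. The target is zero.

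Let $\bar x$ be obtained from $X_k$ by exchanging 1 and 2 in the last position. The learner returns the indicator of $\bar x$ if this is consistent, and any consistent hypothesis otherwise. With probability $1/2$ we have $\bar x=X_{k+1}$. For $j<k$, the $j$-th symbols of $X_j$ and $X_{k+1}$ are independent, so $P[X_j=X_{k+1}]\le1/K$. Thus the learner returns the indicator of the test instance with probability at least $1/2-k/K$. Take $K\ge k/\delta$. □

*Proof of Theorem 5.* Fix $k$ and $K$. For $u,v\in\{1,\dots,K\}^k$, let $u\wedge v$ be the length of their longest common prefix. A *triple with apex $u$* is a pair $(u,\{v,w\})$ in which $u,v,w$ are distinct and $u\wedge v=u\wedge w$. Any three distinct strings form such a triple for some choice of apex, because the two smallest of their three prefix lengths are equal.

A *world* assigns a bit $b(u)$ to every string. For every triple $(u,\{v,w\})$, it also gives one bit, called a *share*, to each of $v$ and $w$, so that the two shares sum to $b(u)$ modulo 2. The instance $x_v$ records $k$, $K$, $v$ and all shares given to $v$, indexed by their triples. The partial concept of the world maps each $x_v$ to $b(v)$ and is undefined elsewhere. Our class consists of these concepts for all $k$, $K$ and all worlds.

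Suppose that a concept is defined on three distinct instances. They have the same $k$ and $K$, and their strings are distinct and form a triple. Every concept defined on all three must label the apex by the sum of two shares recorded in the other two instances. Hence no three points are shattered.

Now draw a uniformly random world, and independently run the string model of Example 3. A leaf with string $v$ shows the example $(x_v,b(v))$. For each fixed world this is a realizable model. Let $u$ be the test string and $v_1,\dots,v_k$ the training strings. With probability at least $1-k/K$, we have $u\wedge v_j=j-1$ for all $j$. Condition on any such strings.

The numbers $u\wedge v_j$ are distinct, so every triple with apex $u$ has a share held by a string outside $\{u,v_1,\dots,v_k\}$. Flip $b(u)$ together with one such share in each of these triples. This is a bijection of the worlds that preserves the training examples and the test instance, and reverses the test label. Every learner therefore errs with conditional probability $1/2$. Some fixed world thus forces risk at least $(1-k/K)/2$, and we take $K\ge k/\delta$. □

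*Proof of Corollary 6.* Theorem 1 shows that (c) implies (b), and (b) includes (a). If $k$ is bounded along a subsequence, Theorem 3(ii) rules out (a). If $d=\infty$, let the leaves draw their states independently in the last generation. The iid bound quoted in the proof of Theorem 3 then forces constant risk for every number of training leaves, which again rules out (a). □
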